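\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm,cite}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega_{\bm w}}
\newcommand{\xh}{\widehat{\bm x}}
\newcommand{\xs}{\bm x^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf\Large A Short Proof of the Clustering and Error Bounds\\ for Ordered Weighted $\ell_1$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Figueiredo and Nowak showed that \emph{ordered weighted} $\ell_1$ (OWL) regularization gives equal coefficients to identical variables, and that it estimates an $s$-sparse signal from $O(s\log p)$ Gaussian measurements however often the variables are repeated. We give a short, self-contained proof of their theorem, including its version for general correlated designs, with a slightly smaller constant. Their error bound comes from an $M^*$ bound, whose usual proof invokes symmetrization and the contraction principle. We replace both by a single observation: the maximum and the minimum of two numbers add up to their sum. No independent copy of the design, auxiliary random signs, covering argument, or Gaussian comparison theorem is used. The clustering results follow from one exchange of two signed weights. We also make explicit two hypotheses that the original statement needs.
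\end{abstract}

\section{Introduction}

\subsection{Definitions, Setting, and Preview of the Results}\label{sec:preview}

Fix $p\ge2$ and weights $w_1\ge\cdots\ge w_p\ge0$ with $w_1>0$. The OWL norm of $\bm x\in\R^p$ is
\[
\Om(\bm x)=\sum_{i=1}^p w_i\,|x|_{[i]},
\]
where $|x|_{[1]}\ge\cdots\ge|x|_{[p]}$ are the sorted magnitudes of the entries. Write $\bar w=p^{-1}\sum_i w_i$ and $\Delta=\min_{l<p}(w_l-w_{l+1})$. The data are an $n\times p$ matrix $\bm A$, with columns $\bm a_1,\dots,\bm a_p$, and a vector
\begin{equation}\label{eq:model}
\bm y=\bm A\xs+\bm\nu,\qquad \|\xs\|_1\le\sqrt s,\qquad \tfrac1n\|\bm\nu\|_1\le\varepsilon .
\end{equation}
The noise $\bm\nu$ may depend on $\bm A$. The signal $\xs$ is estimated by one of the programs
\begin{align}
&\min_{\bm x\in\R^p}\Om(\bm x)\quad\text{subject to}\quad \tfrac1n\|\bm A\bm x-\bm y\|_2^2\le\varepsilon^2,\label{eq:c2}\\
&\min_{\bm x\in\R^p}\Om(\bm x)\quad\text{subject to}\quad \tfrac1n\|\bm A\bm x-\bm y\|_1\le\varepsilon.\label{eq:c1}
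\end{align}

In the \emph{replicated design}, $\{1,\dots,p\}$ is partitioned into non-empty groups $G_1,\dots,G_q$, and $\bm B$ is an $n\times q$ matrix of independent $\mathcal N(0,1)$ entries. For $j\in G_k$, the column $\bm a_j$ is a fixed sign $\sigma_j\in\{\pm1\}$ times the $k$-th column of $\bm B$. The following is Theorem~1.1 of Figueiredo and Nowak \cite{FN14}, with the constant $4$ in place of their $4\sqrt2$.

\begin{theorem}\label{thm:preview}
Assume \eqref{eq:model}, the replicated design, and $\Delta>0$. Let $\xh$ solve \eqref{eq:c2} or \eqref{eq:c1}.
\begin{description}
\item[(i)] If $\bm a_i=\sigma\bm a_j$ with $i\ne j$ and $\sigma\in\{\pm1\}$, then $\widehat x_i=\sigma\widehat x_j$.
\item[(ii)] If $\xs$ is feasible for the chosen program and $\sigma_jx_j^\star$ is constant on each group, then
\[
\E\|\xh-\xs\|_2\le\sqrt{2\pi}\left(4\,\frac{w_1}{\bar w}\sqrt{\frac{s\log p}{n}}+\varepsilon\right).
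\]
\end{description}
\end{theorem}

Both conditions in (ii) are used by the proof in \cite{FN14}, although its statement does not fully spell them out. Feasibility is automatic for \eqref{eq:c1}; for \eqref{eq:c2} it means $\frac1n\|\bm\nu\|_2^2\le\varepsilon^2$. The second condition asks that the true coefficients of repeated columns have consistent signs as well as equal magnitudes. Examples~\ref{ex:feas} and~\ref{ex:sign} show that the bound, even with the original constant, is false without either condition.

We prove (i) in Subsection~\ref{sec:parti}. Part (ii) is deduced in Subsection~\ref{sec:main} from Theorem~\ref{thm:main}, which covers arbitrary Gaussian correlations and contains Theorem~3.1 of \cite{FN14}. The whole proof of that theorem is in Subsection~\ref{sec:proof}.

\subsection{Related Work}

The OWL norm was introduced by Bogdan \emph{et al.} \cite{SLOPE} and by Zeng and Figueiredo \cite{ZF}. It contains the OSCAR penalty, for which Bondell and Reich \cite{BR} proved a clustering theorem. The results reproved here are from \cite{FN14}; see also the conference version \cite{FN16}. From \cite{FN14} we keep the idea of moving mass between two coefficients, and the reduction of the error bound to an $M^*$ bound, which follows Vershynin \cite{V}. The description of the norm by signed permutations, which shortens the clustering argument, is known; see Negrinho and Martins \cite{NM} and Schneider and Tardivel \cite{ST}.

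The difficulty of the theorem lies in the $M^*$ bound, which goes back to Milman \cite{Mil} and to Pajor and Tomczak-Jaegermann \cite{PT}. Gordon \cite{G} obtained sharp constants from his Gaussian comparison theorem, and Mendelson \cite{Men} treated more general matrices by a small-ball argument. The simplest earlier proof that we know is that of Plan and Vershynin \cite[Lemma~2.1]{PV}, used in \cite{V} and \cite{FN14}. It quotes two results, symmetrization and the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{LT}. The one-sided form of the latter suffices here and has a simple proof by Meir and Zhang \cite{MZ}, which Maurer \cite{Mau} extended.

Written out in full, that route introduces an independent copy of the matrix, inserts random signs, and splits the supremum in two. It then removes the absolute values one row at a time, each time by a Lipschitz estimate on a pair of near-maximizers, and finally absorbs the signs into the rows. We borrow from \cite{LT,MZ,Mau} the device of treating one row while the others are frozen. The remaining steps are replaced by the two pointwise inequalities \eqref{eq:two}, which deal with the centering and the absolute value together. A similar cancellation between a maximizing and a minimizing choice occurs in random-turn games \cite{PSSW}. The resulting inequality, Theorem~\ref{thm:mstar}, also follows from the classical route. Our contribution is its proof, which we have not seen elsewhere.

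\subsection*{Notation}

Vectors and matrices are in bold, and $\bm e_i$ is the $i$-th coordinate vector. For a matrix, $\|\bm C\|_1$ is the largest $\ell_1$ norm of a column, so that $\|\bm C\bm x\|_1\le\|\bm C\|_1\|\bm x\|_1$. Let $W$ be the set of vectors obtained from $\bm w$ by permuting entries and changing signs. By the rearrangement inequality,
\begin{equation}\label{eq:max}
\Om(\bm x)=\max_{\bm\xi\in W}\ip{\bm\xi}{\bm x}.
\end{equation}
We also have
\begin{equation}\label{eq:sandwich}
\bar w\,\|\bm x\|_1\le\Om(\bm x)\le w_1\|\bm x\|_1,
\end{equation}
where the first inequality is the average of $\sum_k w_{\pi(k)}|x_k|\le\Om(\bm x)$ over all permutations $\pi$.

\section{Conditions for Clustering}\label{sec:cluster}

\subsection{Squared and Absolute Error Losses}

In this section $\bm A$ and $\bm y$ are arbitrary, $i\ne j$, and $\sigma\in\{\pm1\}$. The lemma that gives Theorem~\ref{thm:preview}\,(i) also gives the two clustering theorems of \cite{FN14} for penalized regression, so we include them.

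\begin{theorem}\label{thm:l2}
Let $\xh$ minimize $\frac12\|\bm A\bm x-\bm y\|_2^2+\Om(\bm x)$. If $\|\bm y\|_2\,\|\bm a_i-\sigma\bm a_j\|_2<\Delta$, then $\widehat x_i=\sigma\widehat x_j$.
\end{theorem}

\begin{theorem}\label{thm:l1}
Let $\xh$ minimize $\|\bm A\bm x-\bm y\|_1+\Om(\bm x)$. If $\|\bm a_i-\sigma\bm a_j\|_1<\Delta$, then $\widehat x_i=\sigma\widehat x_j$.
\end{theorem}

Theorems~2.1 and~2.2 of \cite{FN14} correspond to $\sigma=\sign(\widehat x_i)\sign(\widehat x_j)$. The columns need not have equal norms.

\subsection{Proofs of Theorems \ref{thm:l2} and \ref{thm:l1}}

The next lemma is the transfer lemma of \cite{FN14}, extended to entries of either sign.

\begin{lemma}\label{lem:transfer}
Let $\bm x\in\R^p$ and $0<t<(x_i-x_j)/2$. Then $\bm z=\bm x-t(\bm e_i-\bm e_j)$ satisfies $\Om(\bm z)\le\Om(\bm x)-t\Delta$.
\end{lemma}

\begin{proof}
Let $\bm\xi\in W$ attain the maximum \eqref{eq:max} at $\bm z$. Since $z_i>z_j$, we have $\xi_i\ge\xi_j$, for otherwise exchanging these two entries would increase $\ip{\bm\xi}{\bm z}$. Their magnitudes differ by at least $\Delta$, so $\xi_i-\xi_j\ge\Delta$. Hence
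\[
\Om(\bm x)\ge\ip{\bm\xi}{\bm x}=\Om(\bm z)+t(\xi_i-\xi_j)\ge\Om(\bm z)+t\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:l2} and \ref{thm:l1}]
Multiplying $\bm a_j$ and $\widehat x_j$ by $\sigma$ reduces the claims to $\sigma=1$. Suppose that $\widehat x_i\ne\widehat x_j$, say $\widehat x_i>\widehat x_j$, and apply Lemma~\ref{lem:transfer} to $\xh$. The penalty falls by at least $t\Delta$, and the residual $\bm r=\bm y-\bm A\xh$ becomes $\bm r+t\bm d$, where $\bm d=\bm a_i-\bm a_j$. The absolute loss grows by at most $t\|\bm d\|_1$. The squared loss grows by at most $t\|\bm r\|_2\|\bm d\|_2+t^2\|\bm d\|_2^2/2$, and here $\|\bm r\|_2\le\|\bm y\|_2$ because the objective is no larger at $\xh$ than at $\bm 0$. In both cases a small $t$ strictly lowers the objective, a contradiction.\footnote{If the statements in \cite{FN14} are read with $\sign(0)=0$, they also exclude $\widehat x_j=0\ne\widehat x_i$ when $\|\bm y\|_2\|\bm a_i\|_2<\Delta$, respectively $\|\bm a_i\|_1<\Delta$. To see this, arrange $\widehat x_i>0$, make the transfer, and reset coordinate $j$ to zero, which cannot increase $\Om$. The same computation applies with $\bm d=\bm a_i$.}
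\end{proof}

\subsection{Proof of Theorem \ref{thm:preview} (i)}\label{sec:parti}

\begin{proof}
Again we may take $\sigma=1$. If, say, $\widehat x_i>\widehat x_j$, then Lemma~\ref{lem:transfer} gives $\bm z$ with $\bm A\bm z=\bm A\xh$ and $\Om(\bm z)<\Om(\xh)$. This contradicts optimality in either program.
\end{proof}

\section{Statistical Analysis}

\subsection{Introduction}

The general design of \cite{FN14} is $\bm A=\bm B\bm C$, where $\bm B$ is an $n\times q$ matrix of independent $\mathcal N(0,1)$ entries and $\bm C$ is a fixed $q\times p$ matrix. The rows of $\bm A$ are thus independent with law $\mathcal N(\bm 0,\bm C^T\bm C)$. We do not need the restriction $q\ge n$ made there, and $\Delta$ may be zero. When a program has several solutions, $\xh$ is any measurable choice among them.

\subsection{Main Result and Consequences}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} with $\bm A=\bm B\bm C$. Let $\xh$ solve \eqref{eq:c1}, or let it solve \eqref{eq:c2} and assume $\frac1n\|\bm\nu\|_2^2\le\varepsilon^2$. Then
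\begin{equation}\label{eq:main}
\E\|\bm C(\xh-\xs)\|_2\le\sqrt{2\pi}\left(2\sqrt2\,\|\bm C\|_1\frac{w_1}{\bar w}\sqrt{\frac{s\log(2q)}{n}}+\varepsilon\right).
\end{equation}
\end{theorem}

Theorem~3.1 of \cite{FN14}, whose proof takes $q\ge2$, has $4\sqrt{2\log q}$ where \eqref{eq:main} has $2\sqrt{2\log(2q)}$. For $q\ge2$ the latter is at most $4\sqrt{\log q}$, so \eqref{eq:main} implies that theorem.

In the replicated design, column $j$ of $\bm C$ is $\sigma_j\bm e_k$ for $j\in G_k$. Thus $\|\bm C\|_1=1$, and $2q\le2p\le p^2$ gives the following.

\begin{corollary}\label{cor:rep}
For the replicated design, under the hypotheses of Theorem~\ref{thm:main},
\[
\E\|\bm C(\xh-\xs)\|_2\le\sqrt{2\pi}\left(4\,\frac{w_1}{\bar w}\sqrt{\frac{s\log p}{n}}+\varepsilon\right).
\]
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:preview} (ii)]
By part (i) and the hypothesis on $\xs$, the number $\sigma_j(\widehat x_j-x_j^\star)$ has a common value $\alpha_k$ for $j\in G_k$. Therefore
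\[
\|\xh-\xs\|_2^2=\sum_k|G_k|\,\alpha_k^2\le\sum_k|G_k|^2\alpha_k^2=\|\bm C(\xh-\xs)\|_2^2,
\]
and Corollary~\ref{cor:rep} applies.
\end{proof}

The next two examples, which are not used in any proof, show that the conditions discussed after Theorem~\ref{thm:preview} cannot be dropped.

\begin{example}\label{ex:feas}\rm
Take $n=p=q=16$, $\bm C=\bm I$, $\xs=\bm 0$, $s=1$, and $\bm\nu=16\varepsilon\bm e_1$, so that \eqref{eq:model} holds. Almost surely $\bm A$ is invertible, so \eqref{eq:c2} has a solution. If $\bm b$ is the first row of $\bm A$, the constraint forces $|\ip{\bm b}{\xh}-16\varepsilon|\le4\varepsilon$. By Jensen's inequality, $\E\|\xh\|_2\ge12\varepsilon\,\E\|\bm b\|_2^{-1}\ge3\varepsilon$. Since $3>\sqrt{2\pi}$, the error bound fails for large $\varepsilon$, whatever the constant in its first term.
\end{example}

\begin{example}\label{ex:sign}\rm
Take the replicated design with $q=n$, $p=n+1$, and $\bm a_1=\bm a_2$. Let $\xs=(\bm e_1-\bm e_2)/2$, $s=2$, and $\varepsilon=0$. Then $\bm y=\bm 0$ and $\xh=\bm 0$. The error is $1/\sqrt2$ for every $n$, while the bound in Theorem~\ref{thm:preview}\,(ii) tends to zero.
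\end{example}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The error $\bm v=\bm C(\xh-\xs)$ lies in an $\ell_1$ ball and makes $\|\bm B\bm v\|_1$ small. It is therefore enough to show that $\|\bm B\bm v\|_1$ does not fall far below its mean anywhere on that ball. We do this for one row, then for all rows. Throughout, $T\subset\R^q$ is non-empty and compact. Every maximum below is a Lipschitz function of the Gaussian vectors involved, hence measurable and integrable.

\subsubsection{One Row}

\begin{lemma}\label{lem:row}
If $h:T\to\R$ is continuous and $\bm b\sim\mathcal N(\bm 0,\bm I_q)$, then
\[
\E\max_{\bm v\in T}\Big\{h(\bm v)+\E|\ip{\bm b}{\bm v}|-|\ip{\bm b}{\bm v}|\Big\}\le\E\max_{\bm v\in T}\Big\{h(\bm v)+2\ip{\bm b}{\bm v}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $M_\pm=\max_{\bm v\in T}\{h(\bm v)\pm2\ip{\bm b}{\bm v}\}$. For every $\bm v\in T$,
\begin{equation}\label{eq:two}
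h(\bm v)+2|\ip{\bm b}{\bm v}|\le\max(M_+,M_-),\qquad h(\bm v)-2|\ip{\bm b}{\bm v}|\le\min(M_+,M_-).
\end{equation}
Take expectations in the first inequality only, and average the result with the second:
\[
h(\bm v)+\E|\ip{\bm b}{\bm v}|-|\ip{\bm b}{\bm v}|\le\tfrac12\,\E\max(M_+,M_-)+\tfrac12\min(M_+,M_-).
\]
The right side does not depend on $\bm v$. Its mean is $\frac12\E(M_++M_-)$, which equals $\E M_+$ because $\bm b$ and $-\bm b$ have the same law.
\end{proof}

\subsubsection{A One-Sided $M^*$ Bound}

\begin{theorem}\label{thm:mstar}
With $\bm g\sim\mathcal N(\bm 0,\bm I_q)$,
\[
\E\max_{\bm v\in T}\left\{\sqrt{\tfrac2\pi}\,\|\bm v\|_2-\tfrac1n\|\bm B\bm v\|_1\right\}\le\frac2{\sqrt n}\,\E\max_{\bm v\in T}\ip{\bm g}{\bm v}.
\]
\end{theorem}

\begin{proof}
Let $\bm b_1,\dots,\bm b_n$ be the rows of $\bm B$, and for $0\le k\le n$ put
\[
H_k(\bm v)=\sum_{i\le k}\big(\E|\ip{\bm b_i}{\bm v}|-|\ip{\bm b_i}{\bm v}|\big)+2\sum_{i>k}\ip{\bm b_i}{\bm v}.
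\]
For $k\ge1$, condition on all rows but $\bm b_k$ and apply Lemma~\ref{lem:row}, with $h$ the sum of the terms with $i\ne k$. This gives $\E\max_TH_k\le\E\max_TH_{k-1}$, and so $\E\max_TH_n\le\E\max_TH_0$. After division by $n$ this is the claim, since $\E|\ip{\bm b_i}{\bm v}|=\sqrt{2/\pi}\,\|\bm v\|_2$ and $\sum_i\bm b_i$ has the law of $\sqrt n\,\bm g$.
\end{proof}

\subsubsection{Application to the OWL Estimate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bm v=\bm C(\xh-\xs)$. Since $\xs$ is feasible, $\Om(\xh)\le\Om(\xs)\le w_1\sqrt s$. By \eqref{eq:sandwich},
\[
\|\bm v\|_1\le R:=2\,\|\bm C\|_1\frac{w_1}{\bar w}\sqrt s .
\]
By the Cauchy--Schwarz inequality, the constraint in \eqref{eq:c2} implies the one in \eqref{eq:c1}. For either program, then,
\[
\tfrac1n\|\bm B\bm v\|_1\le\tfrac1n\|\bm A\xh-\bm y\|_1+\tfrac1n\|\bm\nu\|_1\le2\varepsilon .
\]
Theorem~\ref{thm:mstar}, with $T$ the $\ell_1$ ball of radius $R$, now gives
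\begin{equation}\label{eq:last}
\sqrt{\tfrac2\pi}\;\E\|\bm v\|_2-2\varepsilon\le\frac{2R}{\sqrt n}\,\E\|\bm g\|_\infty .
\end{equation}
It remains to use the standard bound on a Gaussian maximum. By Jensen's inequality,
\[
e^{\lambda\E\|\bm g\|_\infty}\le\sum_{j=1}^q\E\big(e^{\lambda g_j}+e^{-\lambda g_j}\big)=2q\,e^{\lambda^2/2},
\]
and $\lambda=\sqrt{2\log(2q)}$ yields $\E\|\bm g\|_\infty\le\sqrt{2\log(2q)}$. Substituting this in \eqref{eq:last} proves \eqref{eq:main}.
\end{proof}

\section{Conclusion}

Each half of the theorem of Figueiredo and Nowak rests on one elementary lemma. Clustering holds because a maximizing signed permutation of the weights is ordered like the coefficients. The error bound holds because, inside an expected maximum, the centered term $\E|\ip{\bm b}{\bm v}|-|\ip{\bm b}{\bm v}|$ can be replaced by the linear term $2\ip{\bm b}{\bm v}$. That step uses only the symmetry and integrability of $\bm b$. The Gaussian law enters afterwards, to evaluate $\E|\ip{\bm b}{\bm v}|$ and to bound the largest coordinate of the sum of the rows.

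\end{document}
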